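# Settling and Oscillation of the Most Fitting Covers by Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A most fitting cover of a sample is a union of at most $k$ pattern languages that includes the sample and has as few words of length up to $\ell$ as possible. We ask whether the optimum becomes independent of $\ell$ once $\ell$ is large, and answer this for the regular patterns over every alphabet with at least two letters. For $k=1$ it always does, although it may take an exponentially large $\ell$. For every $k\ge2$ it need not: two covers can take turns forever, and aperiodically. More generally, the winner can be made to follow the signs of any integer linear recurrence sequence, with $k$ depending only on the recurrence. Deciding whether the optimum settles is therefore Turing equivalent to the Ultimate Positivity Problem. For one fixed $k$, a decision procedure would already compute the Lagrange constant of $\arccos(3/5)/2\pi$. We also show that the learners based on these covers converge on all texts if and only if $k=1$.

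*Key words:* Most Fitting Covers, Regular Pattern Languages, Unions of Languages, Inductive Inference, Linear Recurrences

## 1 Introduction

Ng and Shinohara [14] proposed to learn unions of pattern languages [1] from positive data [5] by counting. Their learner considers the unions of at most $k$ languages that include the sample, and conjectures one with the fewest words of length up to $\ell$. Such a union is a *most fitting*, or *fittest*, cover. The criterion has also been studied for fixed-length substring patterns [15] and for finite automata [2].

The bound $\ell$, which we call the *horizon*, has to be supplied by the user. The results of [14] favor taking it large: its learners let the horizon grow, and a large horizon makes the fittest covers minimal under inclusion. One would hope that all sufficiently large horizons give the same answer, so that a sample has fittest covers which depend on no arbitrary choice. In this case we say that the fittest cover *settles*. We have not found this question in the literature. In this paper we answer it for the regular patterns [18].

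For a single pattern the answer is positive. Over $q$ letters, the fittest cover settles by the horizon $q^{O(n^2)}$, where $n$ is the length of the shortest sample word (Theorem 7). A sample of two words can delay this until $q^{\Omega(n)}$ (Proposition 8).

For two patterns the answer is negative. As an illustration, let
$$P=\{x_1\,aabaa\,x_2x_3,\ \ x_1x_2\,bbabb\,x_3x_4x_5\},\qquad Q=\{x_1x_2\,aabaa\,x_3x_4,\ \ x_1x_2x_3\,bbabb\,x_4\}.$$
There is a sample for which these are the only competitors at large horizons. For $\ell=8,9,\ldots$, the number of words generated by $P$ exceeds the number generated by $Q$ by $q^3$ times
$$1,\ 1,\ 1,\ 0,\ -1,\ -1,\ 0,\ 2,\ 3,\ 2,\ -1,\ -4,\ \ldots$$
Each cover wins half of the time along every arithmetic progression of horizons. The same happens for every $k\ge2$ (Theorem 14). As a result, the learners of [14] can alternate forever between two hypotheses, neither of which is ever contradicted by the data (Corollary 16).

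We then ask how complicated the dependence on the horizon can be. Regular patterns generate regular languages, so any two covers are compared through the sign of a linear recurrence sequence. We show that every such sequence occurs, up to a delay and a slowing of time, as the comparison between the two *best* covers of a sample. The number of patterns needed does not depend on the initial values of the sequence (Theorem 17). It follows that deciding whether the fittest cover settles is Turing equivalent to the Ultimate Positivity Problem (Corollary 18). It also follows that the Diophantine obstacle to that problem found by Ouaknine and Worrell [16] is present for one fixed $k$ (Corollary 19).

The closest earlier work concerns a single substring pattern $x_1ux_2$. Guibas and Odlyzko [8] showed that, among words $u$ of equal length, the self-overlaps of $u$ order the counts at all lengths at once; see also [4,12,3]. We use their generating function. With several constant segments, however, the dominant terms of two counts can cancel, and the main work for $k=1$ is to show that no oscillating term is then left on top. For unions we use the cluster method [6], together with the classical idea of writing an integer recurrence sequence as a difference of two path counts [17]. That idea alone gives two regular languages with a prescribed difference. Here the two languages must be unions of a bounded number of pattern languages, and the better of them must beat every other such union on a common sample.

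## 2 Preliminaries

We mostly follow the notation of [14]. Let $\Sigma$ be an alphabet of $q\ge2$ *constants*, two of which are $a$ and $b$. A *regular pattern* is a non-empty string of constants and variables in which no variable is repeated. Its *segments* are its maximal non-empty factors that consist of constants. The language $L(p)$ is obtained from $p$ by substituting non-empty words for the variables, and $L(P)=\bigcup_{p\in P}L(p)$. All patterns in this paper are regular, and patterns that differ only in the names of their variables are identified.

A *sample* is a finite non-empty set $S\subseteq\Sigma^+$. The lengths of its shortest and longest words are $\lfloor S\rfloor$ and $\lceil S\rceil$. We write $L^{\le\ell}$ for the set of words of length at most $\ell$ in $L$, and put
$$c_P(\ell)=card(L(P)^{\le\ell}),\qquad c_p=c_{\{p\}}.$$

**Definition 1** *A* $k$-cover *of a sample $S$ is a set $P$ of at most $k$ patterns such that $S\subseteq L(P)$ and $L(p)\cap S\neq\emptyset$ for each $p\in P$. It is* fittest at the horizon $\ell$ *if it minimizes $c_P(\ell)$ among the $k$-covers of $S$. The set of the languages of these covers is written $\mathrm{Fit}(S,k,\ell)$. The pair $(S,k)$* settles *if $\mathrm{Fit}(S,k,\ell)$ is the same for all sufficiently large $\ell$.*

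The fittest covers are thus the solutions of the problem $\mathbf{FC}(\mathcal L(\mathbf{RP}),S,k,\ell)$ of [14]. No pattern in a cover is longer than $\lceil S\rceil$, so $S$ has finitely many $k$-covers, and they can be listed.

### 2.1 Inductive inference

A *text* for a language is an infinite sequence that lists exactly its words. Fix an indexing of the unions of at most $k$ regular pattern languages. After reading $m$ examples which form the sample $S$, the learners of [14] output the least index of a language in $\mathrm{Fit}(S,k,\ell)$. The learner ***FCLnrConLen*** takes $\ell=\lceil S\rceil$, and ***FCLnrTxtLen*** takes $\ell=m$.

These unions have *finite elasticity* [19,13]. That is, there are no infinite sequences of words $w_0,w_1,\ldots$ and of such unions $L_1,L_2,\ldots$ with $w_0,\ldots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i\geq 1$. We need the following standard consequence.

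**Lemma 2** *Given $k$ and a non-empty regular language $K\subseteq\Sigma^+$, one can compute a sample $S\subseteq K$ such that $S\subseteq L(R)$ implies $K\subseteq L(R)$ for every set $R$ of at most $k$ patterns.*

**Proof.** If there were no such sample, we could alternately choose a union containing the words chosen so far and a word of $K$ outside that union, contrary to finite elasticity. Hence $K^{\le m}$ is such a sample for some $m$. Each $m$ can be tested, because there are finitely many $k$-covers and inclusion of regular languages is decidable. ∎

### 2.2 Linear recurrences

An integer sequence $(u_m)_{m\ge0}$ *satisfies* the monic integer polynomial $\lambda^r-\sum_{i<r}a_i\lambda^i$ if $u_{m+r}=\sum_{i<r}a_iu_{m+i}$ for all $m$. It is then a *linear recurrence sequence*. Each $c_P$ is such a sequence, and a recurrence for it can be computed from an automaton for $L(P)$.

The *Ultimate Positivity Problem* asks whether a given linear recurrence sequence has $u_m\ge0$ for all large $m$. It is decidable for $r\le5$ [16]. Recent preprints announce procedures for finding the zeros of arbitrary recurrences [20] and for positivity in the absence of repeated roots [21]. As far as we know, the general Ultimate Positivity Problem remains open.

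## 3 Covers by a single pattern

For a non-empty word $u$, let $C_u(\lambda)$ be the sum of $\lambda^{i-1}$ over those $1\le i\le|u|$ for which the prefix and the suffix of $u$ of length $i$ coincide. The word $u$ is *bordered* if some $i<|u|$ has this property. Put
$$\chi_u(\lambda)=1+(\lambda-q)C_u(\lambda).$$
By [8], the sum of $\lambda^{-|w|}$ over the words $w$ in which $u$ occurs as a suffix and nowhere else is $1/\chi_u(\lambda)$.

**Lemma 3** *Let $p=\alpha X_0u_1X_1\cdots u_mX_m\beta$, where $m\ge0$, $\alpha,\beta\in\Sigma^*$, $u_i\in\Sigma^+$, and the $X_i$ are non-empty strings of variables. Let $v$ be the number of variables and $s=|\alpha|+|\beta|+v$. Then*
$$\Phi_p(\lambda):=\sum_{\ell\ge0}c_p(\ell)\lambda^{-\ell-1}=\frac{\lambda}{(\lambda-1)(\lambda-q)}\cdot\frac{q^v}{H_p(\lambda)},\qquad H_p=\lambda^s\chi_{u_1}\cdots\chi_{u_m}.$$

**Proof.** Matching each $u_i$ as early as possible factors each word of $L(p)$ uniquely. The factors are $\alpha$, then $|X_0|$ letters, then a word in which $u_1$ occurs only as a suffix, then $|X_1|$ letters, and so on. The last three factors are $|X_m|$ letters, an arbitrary word, and $\beta$. The arbitrary word contributes $\lambda/(\lambda-q)$. Summing over the lengths up to $\ell$, with the extra factor $\lambda^{-1}$, contributes $1/(\lambda-1)$. ∎

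We now locate the poles. Call $u$ *exceptional* if $q=2$ and $u\in\{a,b,ab,ba\}$. Call $u$ *basic* if $q\ge3$ or $u$ is bordered. A basic word is not exceptional. If $u$ is not basic, then
$$\chi_u=\lambda^{|u|}-2\lambda^{|u|-1}+1=\begin{cases}(\lambda-1)^{|u|}&\text{if }|u|\le2,\\(\lambda-1)\,\chi_{a^{|u|-1}}&\text{if }|u|\ge3.\end{cases}\tag{1}$$

Bounds of the following kind were obtained for long words in [7], also by Rouché's theorem. We need one that holds for all lengths.

**Lemma 4** *If $u$ is not exceptional, then $\chi_u$ has exactly one root of modulus at least $8/5$, counted with multiplicity. This root, written $\rho_u$, is real and lies in $(8/5,q)$.*

**Proof.** Let $n=|u|$, $r=5/8$, and $\kappa(z)=z^{n-1}C_u(1/z)$. Thus $\kappa(z)$ is $1$ plus the sum of $z^t$ over the periods $0<t<n$ of $u$, and
$$z^n\chi_u(1/z)=z^n+(1-qz)\kappa(z).$$
On the circle $|z|=r$, squaring shows that
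$$|1-qz|\ge|1-2z|\ge\tfrac23|1-z|\ge\tfrac14.$$
We check that $|(1-qz)\kappa(z)|>r^n$ on this circle. Note that $r^3<1/4$. Let $t\le n$ be the least period of $u$.

(Case I) $t=n\le2$. Then $q\ge3$ and $\kappa=1$, and $|1-qz|\ge7/8$.

(Case II) $t=1<n$. Then $\kappa=(1-z^n)/(1-z)$, and the product is at least $\frac23(1-r^2)>r^2$.

(Case III) $t=2<n$. Then $\kappa=(1-z^{2j})/(1-z^2)$ for some $j\ge2$, and the product is at least $\frac23(1-r^4)/(1+r)>\frac14$.

(Case IV) $t\ge3$. Then $|\kappa(z)|\ge1-(r^3-r^n)/(1-r)>0$ for $|z|\le r$. The product is at least $\frac14-\frac23r^3+\frac23r^n\ge r^n+\frac14-r^3$.

In each case $\kappa$ has no zero in $|z|\le r$. By Rouché's theorem, $z^n+(1-qz)\kappa(z)$ has exactly one zero there. It is positive at $z=1/q$ and negative at $z=r$, which locates the zero. ∎

The next comparison is essentially Eriksson's [4]; see also [3]. We include a proof that covers words of different lengths.

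**Lemma 5** *Let $u$ be basic and let $u'$ be non-exceptional. If $C_u-C_{u'}$ has a positive leading coefficient, then $\rho_u>\rho_{u'}$. In particular, basic words with the same $\rho_u$ have the same $\chi_u$.*

**Proof.** Let $\rho=\rho_u$ and $j=\deg(C_u-C_{u'})$, and put $E=\rho^j-\sum_{i<j}\rho^i$. Then
$$\chi_{u'}(\rho)=(q-\rho)\bigl(C_u(\rho)-C_{u'}(\rho)\bigr)\ge(q-\rho)E.$$
By Lemma 4 it suffices to show $E>0$. Put $C=C_u(\rho)=1/(q-\rho)$, and note that $E=1+(\rho-2)\sum_{i<j}\rho^i$. If $q\ge3$, then $\rho=q-1/C\ge2$ and $E\ge1$. If $q=2$, then $E=1-(\rho^j-E)/C$, so $E(C-1)=C-\rho^j$. As $u$ is bordered, $C_u$ has a term besides $\lambda^j$. Hence $C>\rho^j\ge1$ and $E>0$. ∎

The other roots of $\chi_u$ may be negative or complex. They could decide a comparison if all the large real poles cancelled. The next lemma rules this out.

**Lemma 6** *Let $p$ and $p'$ be patterns with variables, and let $\Phi=\Phi_p-\Phi_{p'}$. Either $\Phi$ has a pole in $(8/5,q]$, or it has no poles other than $0$ and $1$.*

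**Proof.** By (1), $H_p=\lambda^s(\lambda-1)^tG$, where $G$ is a product of polynomials $\chi_u$ with $u$ basic, and $t=0$ if $q\ge3$. We use primes for the data of $p'$.

Suppose $\Phi$ has no pole in $(8/5,q]$. By Lemmas 4 and 5, for basic $u$ the order of the pole of $\Phi_p$ at $\rho_u$ is the number of factors $\chi_u$ in $G$. Hence $G=G'$, and
$$\Phi=\frac{\lambda\,B(\lambda)}{(\lambda-1)(\lambda-q)G(\lambda)},\qquad B(\lambda)=\frac{q^v}{\lambda^s(\lambda-1)^t}-\frac{q^{v'}}{\lambda^{s'}(\lambda-1)^{t'}}.$$
If $G=1$ we are done. Otherwise let $\chi_u$ be one of its factors and $\rho=\rho_u$. Then $B(q)=B(\rho)=0$.

The equation $B(q)=0$ gives $v-v'=s-s'$. Call this number $j$; by symmetry we may assume $j\ge0$. The equation $B(\rho)=0$ now reads
$$(q/\rho)^j=(\rho-1)^{t-t'}.$$
If $q\ge3$, then $t=t'=0$, and so $j=0$.

If $q=2$, then $0<\rho-1<1$, so $t\le t'$ and $\rho^j=2^j(\rho-1)^{t'-t}$. But $\chi_u$ is monic and $\chi_u(0)=1-2C_u(0)=\pm1$, so $\rho$ is a unit among the algebraic integers. Since $2$ does not divide a unit, $j=0$, and then $t=t'$.

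In both cases $B=0$, and hence $\Phi=0$. ∎

**Theorem 7** *There is an absolute constant $C$ such that, for any two patterns $p,p'$ of length at most $n$, the sign (negative, zero or positive) of $c_p(\ell)-c_{p'}(\ell)$ is the same for all $\ell\ge q^{Cn^2}$. Hence, for every sample $S$, the set $\mathrm{Fit}(S,1,\ell)$ is the same for all $\ell\ge q^{C\lfloor S\rfloor^2}$.*

**Proof.** The second statement follows from the first, as a pattern that covers $S$ has length at most $\lfloor S\rfloor$. For $\ell\ge n$, a pattern without variables has $c_p(\ell)=1$, and any other has $c_p(\ell)\ge2$. So assume that both patterns have variables.

The difference $c_p(\ell)-c_{p'}(\ell)$ is the sum of the residues of $\Phi(\lambda)\lambda^\ell$, where $\Phi=\Phi_p-\Phi_{p'}$. If $\Phi$ has no non-zero pole, this sum vanishes for $\ell\ge n$. Otherwise let $\rho$ be the largest real pole. By Lemma 6, either $\rho>8/5$, or $\rho=1$ and the only other possible pole is $0$.

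The zeros and poles of $\Phi$, and the numbers $0$ and $8/5$, are roots of the non-zero integer polynomial
$$\lambda(5\lambda-8)(\lambda-1)(\lambda-q)\,H_pH_{p'}\,(q^vH_{p'}-q^{v'}H_p).$$
Its degree is $D=O(n)$. The sum $H$ of the absolute values of its coefficients is $q^{O(n)}$, because the corresponding sum for $\chi_u$ is at most $1+(q+1)|u|\le q^{2|u|}$. By Mahler's separation bound [11], applied to the squarefree part, distinct roots are at distance at least
$$\delta=(DH)^{-D}=q^{-O(n^2)}.$$
Together with Lemma 4, this shows that every pole other than $\rho$ has modulus at most $\rho-\delta$.

Write $\Phi=\gamma(\lambda-\rho)^{-\nu}\Psi(\lambda)$, where $\gamma\neq0$ is real, $\nu\le D$ and $\Psi(\rho)=1$. The function $\Psi$ is a product of at most $D$ factors $((\lambda-\zeta)/(\rho-\zeta))^{\pm1}$ with $|\rho-\zeta|\ge\delta$. Therefore $|\Psi|\le2$ for $|\lambda-\rho|\le\delta/(2D)$, and its Taylor coefficients at $\rho$ satisfy $|\psi_j|\le2(2D/\delta)^j$. The residue at $\rho$ is
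$$\gamma\sum_{j=0}^{\nu-1}\psi_j\binom{\ell}{\nu-1-j}\rho^{\ell-\nu+1+j}.$$
For $\ell\ge D+10qD^2/\delta$, the term with index $j\ge1$ is at most $2\cdot5^{-j}$ times the term with index $0$ in absolute value. So the residue has the sign of $\gamma$, and its modulus is at least $|\gamma|\rho^{\ell-D}/2$.

The remaining residues sum to an integral over $|\lambda|=\rho-\delta/2$. On this circle $(\lambda-\rho)^{-1}$ and each factor of $\Psi$ have modulus at most $4q/\delta$. The sum is therefore bounded by
$$|\gamma|\,q\,(4q/\delta)^{2D}\rho^\ell\exp\bigl(-\delta\ell/(2q)\bigr).$$
This is less than $|\gamma|\rho^{\ell-D}/2$ once $\ell$ exceeds a bound of size $q^{O(n^2)}$. ∎

The first statement of Theorem 7 also holds for the erasing languages. The proof is the same, with $v=0$ in Lemma 3. We next show that the horizon cannot be bounded by a polynomial.

**Proposition 8** *For each $n\ge5$ there is a sample $S$ of two words, with $\lceil S\rceil=3n-4$, such that $L(x_1a^nx_2)$ is the only member of $\mathrm{Fit}(S,1,\ell)$ for all large $\ell$, but is not a member for $n+2\le\ell<q^{(n-8)/2}$.*

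**Proof.** Let $m=n-4$, $I=a^nb^mab^m$ and $J=b^maab^ma^n$, and take $S=\{bIa,\ aJb\}$. The two words differ in their first letters and in their last letters. So a pattern that covers both begins and ends with a variable, and its segments are common factors of $I$ and $J$.

A common factor does not contain $ba^ib$ with $i\ge1$. Hence a common factor that contains $b$ is a factor of $aab^ma$, and is shorter than $n$. Only one letter precedes $a^n$ in $bIa$, and only one follows it in $aJb$. Thus $p=x_1a^nx_2$ is the only cover with a segment of length at least $n$.

Let $p'$ be any other cover. Both patterns have $s=v$ in Lemma 3, so the poles of $\Phi_p$ and $\Phi_{p'}$ at $q$ cancel. By (1) and Lemmas 4 and 5, the unique pole of largest modulus of $\Phi_p-\Phi_{p'}$ is $\rho_{a^n}$, and it comes from $\Phi_p$ alone. It is simple, and its residue is negative because $\rho_{a^n}<q$ and $\chi_{a^n}'(\rho_{a^n})>0$. Hence $c_p(\ell)<c_{p'}(\ell)$ for large $\ell$.

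On the other hand, $p'=x_1b^mx_2b^mx_3$ covers $S$ and has $c_{p'}(\ell)\le\ell^2q^{\ell-2m}$, while $c_p(\ell)\ge q^{\ell-n}$ for $\ell\ge n+2$. The first bound is the smaller when $\ell^2<q^{n-8}$. ∎

## 4 Samples with two competing covers

In this section we construct samples for which only two unions matter, and we compute the difference of their counts exactly. The two unions use the same segments, and differ only in the numbers of variables around them.

For $i,j\ge1$, let $\langle i,f,j\rangle$ be the pattern made of $i$ variables, the word $f$, and $j$ more variables. It generates the words that contain $f$ with at least $i$ letters before it and at least $j$ letters after it.

Let $F$ be a set of words of a common length $n$. An *occurrence* will mean an occurrence of a word of $F$, and a word without occurrences is *free*. For $0<t<n$, we say that $f$ *overlaps $f'$ at shift $t$* if the last $n-t$ letters of $f$ are the first $n-t$ letters of $f'$. We write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a condition.

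**Definition 9** *A* frame *of size $k$ consists of a set $F\subseteq\{a,b\}^n$ of $k$ words, an involution $\sigma$ of $F$, words $e,g\in F$ with $\sigma g\ne g$, and a map $\mu:F\to\{2,3,\ldots\}$ with $\mu\circ\sigma=\mu$ and $\mu(e)=2$, such that the following hold.*

*(F1) No word of $F$ is in $a^*b^*\cup b^*a^*$.*

*(F2) For each $w\in\Sigma^*$ there are $c,c'\in\{a,b\}$ such that every occurrence in $wc^n$, and every occurrence in $c'^nw$, lies inside $w$. If $w\in F$, this holds for all $c,c'\in\{a,b\}$.*

*(F3) A word $f\in F$ overlaps $f'\in F$ at shift $t$ if and only if $\sigma f$ overlaps $\sigma f'$ at shift $t$.*

*Put $i(f)=\mu(f)-[f=e]$, $j(f)=3-[f=g]$ and $j'(f)=2-[f=\sigma g]$. The frame determines*
$$P=\{\langle i(f),f,j(f)\rangle\mid f\in F\},\qquad Q=\{\langle i(f)+1,f,j'(f)\rangle\mid f\in F\},\qquad K=L(P)\cap L(Q).$$

We use two consequences of (F1) and (F2). First, any words $w,w'$ can be *joined*: for every $M\ge n$ and suitable letters $c,c'$, each occurrence in $wc^Mc'^Mw'$ lies inside $w$ or inside $w'$. Second, for $f\in F$ and $c\in\{a,b\}$, a word $c^ifc^j$ has exactly one occurrence. In particular $aea^3\in L(P)-L(Q)$, so the two languages differ.

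**Lemma 10** *Given a frame of size $k$, let $R$ be a set of at most $k$ patterns with $K\subseteq L(R)$. Then at least one of the following holds.*

*(a) $card(R)=k$, and $L(R)$ includes $L(P)$ or $L(Q)$.*

*(b) $c_R(\ell)>c_P(\ell)$ for all large $\ell$.*

**Proof.** Let $M$ exceed the length of every pattern in $P\cup Q\cup R$. By joining, we obtain a free word $Z$ with the following property. Every sequence of at most $M$ free words, each of length at most $M$, appears in $Z$ in order, with at least $2M$ letters before, between and after its members.

(Case I) Every word $AZB$ with $|A|,|B|\ge M$ is in $L(R)$.

Take a long word outside $L(R)$ and delete $M$ letters from each end. What remains does not contain $Z$. It is also free, since $K\subseteq L(R)$.

Consider the graph whose vertices are the free words of length $|Z|-1$ and whose edges are the free words of length $|Z|$, each leading from its prefix to its suffix. Long free words correspond to walks in this graph. The graph is strongly connected by joining, and it has the two loops $a^{|Z|}$ and $b^{|Z|}$. So its spectral radius $\beta$ exceeds $1$. Deleting an edge from a strongly connected graph strictly lowers the spectral radius [10, Section 4.4].

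Deleting the edge $Z$, we see that $L(R)$ misses only $o(\beta^\ell)$ words of length at most $\ell$. But $L(P)$ misses every free word, and there are $\Omega(\beta^\ell)$ of these. Thus (b) holds.

(Case II) Some word $w=AZB$ with $|A|,|B|\ge M$ is not in $L(R)$.

For each $f\in F$, use joining to form a word
$$w_f=A\,Z\,s\,f\,s'\,Z\,B$$
in which the displayed $f$ is the only occurrence within $Zsfs'Z$. Then $w_f\in K$. Choose $r_f\in R$ that generates $w_f$, and fix the places of its segments in $w_f$. Call a segment *left* if it meets $A$, *right* if it meets $B$, and *central* if it contains the displayed $f$. These types exclude each other, and a segment of none of the types is a free word.

We use the following observation.

(∗) Suppose the segments of $r\in R$ can be split, in order, into three possibly empty runs as follows. The first run consists of all the left segments of a placement of $r$ in one of the words $w_f$. The second consists of free words. The third consists of right segments of a placement of $r$ in one of the words $w_f$, and is non-empty if $r$ ends in a constant. Then $w\in L(r)$.

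To see this, keep the first run at the same distances from the left end, and the third run at the same distances from the right end. They reach fewer than $M$ letters into $Z$. Place the second run in $Z$ by the defining property of $Z$. Every newly created gap has at least $M$ letters, which is enough for the variables in it. If the first run is empty then $r$ begins with a variable, and if the third is empty then $r$ ends with one. This proves (∗).

Since $w\notin L(R)$, (∗) shows that each $r_f$ has a central segment. This segment contains $f$ and no other word of $F$.

Next we show that the $r_f$ are distinct. Suppose $r_f=r_{f'}=r$ with $f\ne f'$. The two central segments are different segments of $r$, and we may assume that the one for $f$ comes first. As the first run, take the segments that are left in $w_{f'}$. As the third run, take those of the remaining segments that are right in $w_f$. If $r$ ends in a constant, its last segment is in the third run. Now consider a segment in neither run. If it precedes the central segment for $f'$, it has no type in $w_{f'}$. Otherwise it follows the central segment for $f$, and has no type in $w_f$. Either way it is free. So (∗) gives $w\in L(r)$, a contradiction.

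Therefore $R=\{r_f\mid f\in F\}$ and $card(R)=k$. The words $a^Mfa^M$ and $b^Mfb^M$ are in $K$ and have one occurrence each, so only $r_f$ can generate them. Any constant of $r_f$ outside its factor $f$ would have to equal both $a$ and $b$. Hence $r_f=\langle i_f,f,j_f\rangle$ for some $i_f,j_f\ge1$. Since $j'(f)\le j(f)$, the word $a^{i(f)+1}fa^{j(f)}$ is in $K$, which gives
$$i_f\le i(f)+1,\qquad j_f\le j(f).$$

If $i_f\le i(f)$ for all $f$, then $L(P)\subseteq L(R)$. If $j_f\le j'(f)$ for all $f$, then $L(Q)\subseteq L(R)$. Otherwise there are $f,f'$, possibly equal, with $i_f>i(f)$ and $j_{f'}>j'(f')$. Join $a^{i(f)}f$ to $f'a^{j'(f')}$ with $2M$ letters in between. The resulting word has exactly two occurrences. The first puts it in $L(P)$ and the second puts it in $L(Q)$, but neither puts it in $L(R)$. This contradicts $K\subseteq L(R)$. Thus (a) holds. ∎

We now compare $P$ with $Q$. A *chain* is a sequence $(f_0,t_0),\ldots,(f_h,t_h)$, with $h\ge0$ and $(f_0,t_0)=(e,1)$, such that for $1\le m\le h$ the word $f_{m-1}$ overlaps $f_m\in F$ at shift $t_m-t_{m-1}$, and $t_m\ge\mu(f_m)$. Its *span* is $t_h-1$, and its *weight* is
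$$(-1)^h\bigl([f_h=g]-[f_h=\sigma g]\bigr).$$
Let $\Delta(s)$ be the total weight of the chains of span $s$.

The next proof uses clusters as in [6]. Replacing marked occurrences inside an inclusion–exclusion sum is also the method used in [3] to prove equalities of counts.

**Lemma 11** *For every frame, $c_P(\ell)-c_Q(\ell)=q^3\sum_{0\le s\le\ell-n-3}\Delta(s)$.*

**Proof.** Let $P'$ be defined like $P$, with $\sigma g$ in place of $g$. Moving the first letter of a word to its end maps $L(Q)$ bijectively onto $L(P')$. So we may compare $P$ with $P'$.

Fix a length $m$. A *mark* $(f,t)$ is the condition that $f$ occurs after exactly $t$ letters. It is *admissible* for $P$ if $i(f)\le t\le m-n-j(f)$, and similarly for $P'$. By inclusion–exclusion, the number of words of length $m$ outside $L(P)$ is
$$\sum_X(-1)^{card(X)}q^{\nu(X)}.$$
Here $X$ ranges over the sets of admissible marks that can hold together, and $\nu(X)$ is the number of positions that they leave uncovered. All words of $F$ have length $n$. So marks can hold together exactly when their offsets $t$ are distinct and any two consecutive marks at a distance less than $n$ overlap at that shift. A *cluster* of $X$ is a maximal run of marks with consecutive distances less than $n$.

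The sets with no mark at the offset $m-n-2$ are the same for $P$ and $P'$. Every other set ends with $(g,m-n-2)$ in the case of $P$, and with $(\sigma g,m-n-2)$ in the case of $P'$.

Among these other sets, consider those whose last cluster does not contain $(e,1)$. Every mark $(f,t)$ of such a cluster has $t\ge\mu(f)$. Apply $\sigma$ to all the words of the last cluster. By (F3) and $\mu\circ\sigma=\mu$, this is a bijection from these sets for $P$ to these sets for $P'$, and it preserves the summand.

The sets that remain are the chains of span $m-n-3$ that end in $g$, for $P$, or in $\sigma g$, for $P'$. Such a chain has $h+1$ marks and leaves three positions uncovered. Hence $L(P)$ has $q^3\Delta(m-n-3)$ more words of length $m$ than $L(P')$. Summing over $m\le\ell$ gives the result. ∎

**Theorem 12** *From a frame of size $k$ one can compute a sample $S\subseteq K$, of which $P$ and $Q$ are $k$-covers, with the following property. There is an $\ell_0$ such that, for all $\ell\ge\ell_0$ and all samples $S'$ with $S\subseteq S'\subseteq K$, the set $\mathrm{Fit}(S',k,\ell)$ is $\{L(P)\}$, $\{L(P),L(Q)\}$ or $\{L(Q)\}$ according as $\sum_{s\le\ell-n-3}\Delta(s)$ is negative, zero or positive.*

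**Proof.** Take the sample of Lemma 2, and add the words $a^{i(f)+1}fa^3$ for $f\in F$, so that $P$ and $Q$ are $k$-covers. Let $R$ be one of the finitely many $k$-covers of $S$. By Lemma 10, either $R$ has $k$ patterns and generates $L(P)$ or $L(Q)$, or else $c_R(\ell)>\min\{c_P(\ell),c_Q(\ell)\}$ for all large $\ell$. Choose $\ell_0$ large enough for all the covers of the second kind.

Now let $\ell\ge\ell_0$, and let $R$ be any set of at most $k$ patterns with $S'\subseteq L(R)$ and $c_R(\ell)\le\min\{c_P(\ell),c_Q(\ell)\}$. The patterns of $R$ whose languages meet $S$ form a $k$-cover of $S$, which must be of the first kind. It has $k$ patterns, so it is all of $R$. Hence $L(R)$ is $L(P)$ or $L(Q)$, and Lemma 11 completes the proof. ∎

## 5 Unions for which the fittest cover does not settle

We build frames with a block code. For an auxiliary alphabet $\Gamma=\{1,\ldots,\gamma\}$, let $\varphi$ be the homomorphism given by
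$$\varphi(i)=aa\,b^i\,a\,b^{\gamma+1-i}.$$
The words $\varphi(i)$ are called *blocks*. They have the common length $d=\gamma+4$.

**Lemma 13** *Let $F$ be the image under $\varphi$ of a set of non-empty words of equal length. Then $F$ satisfies (F1) and (F2), and its words overlap only at shifts that are multiples of $d$.*

**Proof.** In a product of blocks, $aa$ appears only at the beginning of a block. A non-empty word that is a suffix of one product and a prefix of another ends in $b$, and hence begins with $aa$. So it consists of whole blocks. Condition (F1) is clear.

For (F2), the choice $c=a$, $c'=b$ always works, because the words of $F$ begin with $a$ and end with $b$. Now let $w\in F$ and $c\in\{a,b\}$. An occurrence in $wc^n$ or $c^nw$ that is not inside $w$ would have a whole block inside $c^n$, which is impossible. ∎

### 5.1 Aperiodic alternation

**Theorem 14** *For every $k\ge2$ there is a sample $S$ with two $k$-covers $P$ and $Q$ of different languages such that, in every infinite arithmetic progression of horizons, each of the equations $\mathrm{Fit}(S,k,\ell)=\{L(P)\}$ and $\mathrm{Fit}(S,k,\ell)=\{L(Q)\}$ holds on a set of relative density $1/2$.*

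**Proof.** Let $\gamma=2k$, and let $F$ consist of the words
$$f_i=\varphi(2i-1)^2\,\varphi(2i)\,\varphi(2i-1)^2,\qquad1\le i\le k.$$
The only overlaps are those of each $f_i$ with itself, at the shifts $3d$ and $4d$. Let $\sigma$ exchange $f_1$ and $f_2$ and fix the other words. Take $e=g=f_1$ and $\mu\equiv2$. This is a frame, and
$$\sum_s\Delta(s)z^s=\frac1{1+z^{3d}+z^{4d}}.$$
By Theorem 12, the outcome at a large horizon $\ell$ is determined by the sign of $y_m$, where $m=\lfloor(\ell-5d-3)/d\rfloor$ and
$$\sum_my_mz^m=\frac1{(1-z)(1+z^3+z^4)}.$$

The polynomial $\lambda^4+\lambda+1$ has no real root. It has no root on the unit circle either: such a root would satisfy $|\lambda+1|=1$ and so be a primitive cube root of unity, and these are not roots. The product of the roots is $1$, so exactly one conjugate pair $\omega,\bar\omega$ lies outside the circle. With $\theta=\arg\omega$, we obtain
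$$y_m=|\omega|^m\bigl(A\cos(m\theta+\theta_0)+o(1)\bigr)$$
for some real $A\ne0$ and $\theta_0$.

The polynomial is irreducible modulo $2$. Modulo $3$ it has the irreducible factors $\lambda-1$ and $\lambda^3+\lambda^2+\lambda+2$. So its Galois group is $S_4$, and some automorphism fixes $\omega$ and sends $\bar\omega$ to a root inside the circle. Hence $\omega^j\neq\bar\omega^j$ for all $j\ge1$, and $\theta/\pi$ is irrational. By equidistribution, $y_m$ is positive for half, and negative for half, of the indices in any arithmetic progression.

Finally, a progression of horizons splits into $d$ progressions whose differences are multiples of $d$. Along each of these, $m$ runs through an arithmetic progression. ∎

**Example 15** *For $k=2$ the blocks are not needed. Let $F=\{aabaa,bbabb\}$, let $\sigma$ exchange the two words, and take $e=g=aabaa$ and $\mu\equiv2$. Appending $a$'s to $w$ creates an occurrence only if $w$ ends in $aab$ or $aaba$. Appending $b$'s does so only if $w$ ends in $bba$ or $bbab$. These cases exclude each other, and neither applies to $w\in F$. Both words are palindromes, so the same holds on the left, and (F2) follows. Condition (F1) is clear, and the only overlaps are those of each word with itself at the shifts $3$ and $4$. This frame gives the covers in the introduction, with $c_P(\ell)-c_Q(\ell)=q^3y_{\ell-8}$.*

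**Corollary 16** *Fix any indexing of the unions of at most $k$ regular pattern languages.*

*(1) If $k=1$, then **FCLnrConLen** and **FCLnrTxtLen** converge on every text of every non-empty subset of $\Sigma^+$.*

*(2) If $k\ge2$, there is a text on which both learners alternate forever between two languages, each of which contains the whole text.*

**Proof.** (1) The sets of $1$-covers of the growing sample are finite, non-empty and decreasing, so they become constant. The horizon either becomes constant or tends to infinity. By Theorem 7 the set of fittest languages becomes constant, and so does its least index.

(2) Take the frame of Theorem 14, and list $K$ in order of length. From some point on, the examples include the sample $S$ of Theorem 12. Since $K$ has words of every large length, the horizon of each learner takes every large value. Theorems 12 and 14 now apply. ∎

Every initial part of the text in (2) extends to a text for $L(P)$. A counter that had to decrease at each mind change would therefore decrease infinitely often. So for $k\ge2$ neither learner has an ordinal mind change bound on the class. The cause is the strategy and not the class, since unions of $k$ pattern languages can be learned with the bound $\omega^k$ [9].

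### 5.2 Arbitrary linear recurrences

In the next construction the recurrence is stored in the overlaps of the segments, and the initial values are stored in the numbers of variables. This is why $k$ does not depend on the initial values.

**Theorem 17** *From a monic integer polynomial $\psi$ one can compute $k$ and $d$ with the following property. From any integer sequence $(u_m)$ that satisfies $\psi$, one can compute a sample $S$, two $k$-covers $P,Q$ of $S$ with different languages, and a number $\ell_1$ such that*

*(1) $c_P(\ell)-c_Q(\ell)=q^3\,u_{\lfloor(\ell-\ell_1)/(2d)\rfloor}$ for all $\ell\ge\ell_1$, and*

*(2) $\mathrm{Fit}(S,k,\ell)\subseteq\{L(P),L(Q)\}$ for all large $\ell$.*

**Proof.** Let $r=\deg\psi$. Put $v_0=u_0$ and $v_m=u_m-u_{m-1}$ for $m\ge1$. The sequence $v_1,v_2,\ldots$ satisfies $\psi$. So there is an integer matrix $A=(A_{ij})_{0\le i,j\le r}$, depending only on $\psi$, such that
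$$(v_m,\ldots,v_{m+r})A=(v_{m+1},\ldots,v_{m+r+1})\qquad(m\ge0).$$
Let $T=\max_{j\le r}|v_j|$. Write $v_j=\varepsilon_j|v_j|$ with $\varepsilon_j=\pm1$.

We form a directed multigraph on the vertices $*,0,\ldots,r$. Each edge has a *sign* and a *release time*. The edges are:

(A) a positive loop at every vertex, with release time $1$;

(B) for each $j$, an edge $*\to j$ of sign $\varepsilon_j$ with release time $T+1-|v_j|$, and an edge $*\to j$ of sign $-\varepsilon_j$ with release time $T+1$;

(C) for each $i$ and $j$, $|(A-I)_{ij}|$ edges $i\to j$ having the sign of $(A-I)_{ij}$, with release time $T+1$.

A walk is *timely* if its $m$-th edge has release time at most $m$, for every $m$. Its sign is the product of the signs of its edges.

A timely walk of length $T$ from $*$ to $j$ is determined by the step at which it leaves $*$. There are $|v_j|$ choices for this step, so the signs of these walks sum to $v_j$. From step $T+1$ on, the edges (B) cancel in pairs, and the edges among $0,\ldots,r$ act as the matrix $A$. Hence, for $m\geq 0$, the signs of the timely walks of length $T+m$ from $*$ to $0$ sum to $v_m$.

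Add a negative *entry* edge from a new vertex to $*$. Add also a positive *exit* edge from $0$ to another new vertex, with release time $T+1$. Let $\Gamma$ consist of the pairs $(x,\tau)$, where $x$ is a vertex or an edge and $\tau=\pm1$. For each edge $\eta:x\to y$ of sign $\varepsilon$, and each $\tau$, put into $F$ the word
$$f(\eta,\tau)=\varphi(x,\tau)\,\varphi(\eta,\tau)\,\varphi(y,-\varepsilon\tau).$$
The numbers $k=card(F)$ and $d$ depend only on $\psi$. Define
$$\sigma f(\eta,\tau)=f(\eta,-\tau),\qquad e=f(\text{entry},+1),\qquad g=f(\text{exit},-1).$$
Let $\mu$ be $2$ on the two entry words, and $1+2dt$ on the words of an edge with release time $t$.

By Lemma 13, one word of $F$ overlaps another exactly when its last block is the first block of the other, and the shift is then $2d$. This gives (F3), so we have a frame.

In a chain, $t_m=1+2dm$. Hence the chains that end in $g$ or $\sigma g$ correspond bijectively to the timely walks from $*$ to $0$ of length $N\ge T$, extended by the entry and exit edges. If the walk has sign $\varepsilon$, its chain ends in $f(\text{exit},\tau)$ with $\tau=(-1)^N\varepsilon$. The chain has span $2d(N+1)$ and weight $(-1)^{N+1}(-\tau)=\varepsilon$. Therefore
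$$\Delta\bigl(2d(T+1+m)\bigr)=v_m\qquad(m\ge0),$$
and $\Delta$ vanishes elsewhere.

Since $v_0+\cdots+v_m=u_m$, Lemma 11 gives (1) with $\ell_1=3d+3+2d(T+1)$. Theorem 12 gives $S$ and (2). ∎

### 5.3 Deciding whether the fittest cover settles

**Corollary 18** *Over any fixed alphabet with at least two letters, each of the following problems on input $(S,k)$ is Turing equivalent to the Ultimate Positivity Problem.*

*(1) Is some $k$-cover of $S$ fittest at all large horizons?*

*(2) Does $(S,k)$ settle?*

**Proof.** A cover $R$ is fittest at all large horizons if and only if $c_{R'}-c_R$ is ultimately non-negative for every $k$-cover $R'$. If there is no such $R$, then $(S,k)$ does not settle. If there is one, then $(S,k)$ settles if and only if, for every $R'$, one of $c_R-c_{R'}$ and $c_{R'}-c_R-1$ is ultimately non-negative. So finitely many instances of Ultimate Positivity answer both questions.

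Conversely, let $(u_m)$ satisfy $\psi$. The sequence
$$2u_0+1,\ \ 1,\ \ 2u_1+1,\ \ 1,\ \ \ldots$$
satisfies $(\lambda^2-1)\psi(\lambda^2)$. It is never zero, and it is positive infinitely often. Apply Theorem 17 to it. For the resulting $(S,k)$, each question has the answer yes exactly when this sequence is ultimately positive, that is, when $u_m\ge0$ for all large $m$. ∎

The *Lagrange constant* of a real number $x$ is $\liminf_{m\to\infty}m\|mx\|$, where $\|\cdot\|$ is the distance to the nearest integer. Ouaknine and Worrell [16] showed that deciding Ultimate Positivity at order $6$ would make it computable for a family of transcendental numbers, which includes the number below. We know of no algorithm for this constant. Using their sequences, we obtain the same obstacle with a fixed number of patterns.

**Corollary 19** *There is a number $k_0$ with the following property. If, over some alphabet with at least two letters, it is decidable whether $(S,k_0)$ settles, then the Lagrange constant of $\arccos(3/5)/2\pi$ is a computable real.*

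**Proof.** Let $\theta=\arccos(3/5)$, and let $\Lambda\le1$ be the constant in question. Since $(3+4i)/5$ is not an algebraic integer, $\theta/\pi$ is irrational. For positive integers $A$ and $B$, the two integer sequences
$$u_m^\pm=5^m\bigl(Bm(1-\cos m\theta)\pm A\sin m\theta\bigr)$$
satisfy $\psi=(\lambda-5)^2(\lambda^2-6\lambda+25)^2$. This polynomial does not depend on $A$ and $B$. So the reduction in Corollary 18 always produces the same $k$, which we take as $k_0$.

Both sequences are ultimately non-negative if and only if $m|\tan(m\theta/2)|\ge A/B$ for all large $m$. Moreover $\liminf m|\tan(m\theta/2)|=\pi\Lambda$. A positive answer thus shows $A/B\le\pi\Lambda$, and a negative answer shows $A/B\ge\pi\Lambda$. Bisection approximates $\Lambda$ to any precision. ∎

## 6 Concluding remarks

For the regular patterns over any alphabet with at least two letters, we have shown the following.

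(I) With one pattern the fittest cover always settles, though possibly only at an exponentially large horizon.

(II) With any larger number of patterns it can alternate aperiodically.

(III) Deciding whether it settles is equivalent to Ultimate Positivity, and meets a Diophantine obstacle even for a fixed number of patterns.

Results (II) and (III) concern the exact optimum. The two competing covers differ by an exponentially small fraction of their words, so a learner that tolerates a small relative error could keep either one.

Two other classes studied in [14] always settle, for simple reasons. A union of subsequence pattern languages has a deterministic automaton whose only cycles are loops. For patterns with at most one variable occurrence, the number of words of a large length $m$ in a union is a constant multiple of $q^m$. In both cases $c_P(\ell)$ is eventually a combination of terms $\ell^ij^\ell$ with positive integers $j$, so any difference of counts has an eventual sign.

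We leave the following questions open.

(1) The worst-case horizon at which one pattern settles lies between $q^{\Omega(n)}$ and $q^{O(n^2)}$. Which is its true order?

(2) Lemma 2 gives no size bound on the samples. Can Ultimate Positivity be reduced to settling in polynomial time?

(3) Our frames rely on non-erasing variables. For which $k\ge2$, if any, do unions of erasing regular pattern languages, or of substring pattern languages, always settle?
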